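# Introspection Is Truncation: Analyzing and Correcting the Training Dynamics of Soft-IntroVAE

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft introspective variational autoencoder (S-IntroVAE) trains a VAE adversarially, with its own encoder as the discriminator. Existing theory exhibits an equilibrium with exact inference and an entropy-regularized generator, but guarantees it only for a weak adversarial term and does not address training. We determine where natural-gradient training goes when the loss is scaled with the dimension $D$, as it is in practice. With a learned prior, the generated distribution approaches the data distribution conditioned on its most probable points. For weakly dependent data with entropy $h$ nats per coordinate, the retained fraction is $e^{-2h}$, whatever the fixed adversarial weight, and the average inference gap is at least of order $\sqrt D$. We prove this for a best-responding encoder, with an explicit bound for every positive distribution on a finite set. We also prove it for simultaneous updates, although the game has no pure equilibrium and the parameters keep drifting. Finally, we show that subtracting one term from the decoder's objective removes the truncation. Training then converges exponentially to the data distribution and the exact posterior, at every learning-rate ratio.

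## 1. Introduction

Variational autoencoders (VAEs) [10] provide amortized inference, and generative adversarial networks (GANs) [5] provide sharp samples. Introspective VAEs [9] seek both from one pair of networks, by training the encoder to do badly on generated samples.

Daniel and Tamar [4] made this approach stable by penalizing the exponential of the evidence lower bound (ELBO) of generated samples. They showed that their game has a Nash equilibrium at which the encoder is exact and the generated distribution $r$ minimizes $KL(p\|r)+\gamma H(r)$. Here $p$ is the data distribution, $H$ is the entropy, and $\gamma$ weights the adversarial term. Their hypothesis is guaranteed only for small $\gamma$, while their experiments use $\gamma=1$. Three questions therefore remain: whether training converges, what it converges to, and why the exponential helps.

We study these questions for natural-gradient training in the non-parametric setting. In high dimension, the two players turn out to solve a linear program. The decoder moves its mass to the most probable data points, and the encoder caps the ratio $r/p$. The encoder's inference error is the Lagrange multiplier of this cap. The resulting model reproduces the data faithfully above a density threshold and discards the data below it.

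We make four contributions: (1) We identify the limit of training and prove a global convergence bound for a best-responding encoder; (2) We prove that simultaneous training has the same high-dimensional limit, and determine its inference error; (3) We show that the exponential damps oscillations that grow under a hard margin; (4) We give a corrected objective whose training converges to the data distribution with exact inference.

## 2. Related Work

Earlier analyses of introspective VAEs concern equilibria. Huang et al. [9] treat a simplified objective as an energy-based GAN [13], and Daniel and Tamar [4] treat the full ELBO. The closest work is by Athanasiadis, Lindsten and Felsberg [2]. They repair the hypothesis of [4] outside the data support, extend the equilibrium theorem to a prior trained together with the decoder, and compute the encoder's best response. We use their learned-prior game and their best-response formula. Table 1 summarizes the differences.

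| Analysis | Object | Generated distribution | Inference |
|---|---|---|---|
| IntroVAE [9] | equilibrium, simplified loss | data | not analyzed |
| S-IntroVAE [4] | equilibrium, small $\gamma$ | entropy-regularized data | exact |
| Learned prior [2] | equilibrium, small $\gamma$ | entropy-regularized data | exact |
| This work | training, any fixed $\gamma>0$ | truncated data | gap $\Omega(\sqrt D)$ |
| This work, corrected loss | training, any $\gamma>0$ | data | exact |

*Table 1: Theoretical results on introspective VAEs.*

Direct discriminative optimization [14] also uses a generative model as its own discriminator, but compares it with a frozen reference. Our local stability calculation follows the approach taken for GANs in [11, 12]. Our global analysis borrows Volterra's Lyapunov function and the use of time averages from population dynamics [7]. That function is not monotone here, and a separate comparison argument is needed to exclude oscillations. Truncation is usually imposed by hand at sampling time [3, 8], and we borrow the word *nucleus* from [8].

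## 3. Background

Let $p>0$ be a distribution on a finite set with at least two points, and let $\ell=\log p$. Sums run over this set, and we usually omit the argument $x$. Total variation distance is denoted $TV$.

**Evidence lower bound (ELBO).** A prior and a decoder define a joint density $m(x,z)$, with $z\in\mathbb R^k$ and marginal $r(x)$. For an encoder $q(z|x)$, the ELBO is

$$W(x)=\log r(x)-g(x),\qquad g(x)=KL\big(q(\cdot|x)\,\|\,m(\cdot|x)\big).$$

We call $g$ the *inference gap* and write $\bar W=\sum rW$. Note that $W\le0$.

**Soft-IntroVAE.** The encoder and the decoder respectively maximize

$$L_q=\sum pW-\frac1\alpha\sum re^{\alpha W},\qquad L_d=\sum pW+\gamma\sum rW,\tag{1}$$

with $\alpha,\gamma>0$. For inputs of dimension $D$, the implementation in [4] divides the ELBO by $D$ and uses the exponent 2. This amounts to $\alpha=2/D$ in (1), so we pay particular attention to $\alpha=a/D$ with $a$ fixed. As in the analysis of [4], we omit the separate weights on the reconstruction and KL terms.

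**Best response.** Maximizing $L_q$ over the gaps $g\ge0$ gives [2, 4]

$$W=\min\Big\{\log r,\ \frac1\alpha\log\frac pr\Big\}.\tag{2}$$

We call an encoder *best-responding* if it satisfies (2). Such an encoder is exact precisely when $r^{1+\alpha}\le p$, which is the hypothesis of the equilibrium theorems in [2, 4].

## 4. The Dynamics of Soft-IntroVAE

Each player follows the natural gradient [1] of its objective. We consider two settings.

**Best-responding encoder.** The decoder is unrestricted. The derivative of $L_d$ with respect to $m(x,z)$ is $F=(p+\gamma r)\,q(z|x)/m(x,z)+\gamma W$. The decoder's flow is therefore

$$\partial_t\log m=F-\mathbb E_mF\quad\text{(learned prior)},\qquad \partial_t\log m=F-\mathbb E_m[F\,|\,z]\quad\text{(fixed prior)}.\tag{3}$$

We consider positive solutions along which $r$ is continuous and (2) holds. Since $\mathbb E_mF=1+\gamma+\gamma\bar W$, integrating the learned-prior flow over $z$ gives

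$$\dot r=p-r+\gamma r\,(W-\bar W).\tag{4}$$

**Simultaneous updates.** Here we use the *Gaussian model*

$$m(x,z)=r(x)\,\mathcal N(z;\mu_x,I),\qquad q(z|x)=\mathcal N(z;b_x,I).$$

Its prior is a learned Gaussian mixture and its decoder is a softmax. It can represent every $p$ with exact inference, and its gap is $g=\frac12|b-\mu|^2$. The Fisher metrics of $m$ and of $p(x)q(z|x)$ are $\sum(\dot r^2/r+r|\dot\mu|^2)$ and $\sum p|\dot b|^2$.

Let $\eta>0$ be the ratio of the encoder's learning rate to the decoder's. The flow consists of (4) and

$$\dot\mu=\Big(\frac pr+\gamma\Big)(b-\mu),\qquad \dot b=\eta\Big(\frac{re^{\alpha W}}p-1\Big)(b-\mu).$$

Hence the gap evolves by

$$\dot g=2g\Big[\eta\Big(\frac{re^{\alpha W}}p-1\Big)-\frac pr-\gamma\Big].\tag{5}$$

### 4.1 Analysis

By monotonicity, there is a unique threshold $\tau<0$ such that

$$p(\ell>\tau)\ \le\ \kappa\ \le\ p(\ell\ge\tau),\qquad\text{where }\kappa=e^{\alpha\tau/(1+\alpha)}.\tag{6}$$

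The **nucleus** $p^*$ equals $p/\kappa$ on $\{\ell>\tau\}$, vanishes on $\{\ell<\tau\}$, and spreads its remaining mass evenly over $\{\ell=\tau\}$. It maximizes $\sum r\ell$ over distributions with $r\le p/\kappa$, and the multipliers of these constraints are $(\ell-\tau)_+$.

Our asymptotic statements concern a sequence of data distributions indexed by $D$.

**Assumption 1.** *There are constants $K,h,\sigma>0$ such that $p\ge e^{-KD}$, $H(p)/D\to h$, and, for $X\sim p$,*

$$\frac{\ell(X)+H(p)}{\sqrt D}\Rightarrow\mathcal N(0,\sigma^2),\qquad p\big(\ell+H(p)>K\sqrt{D\log D}\big)\le D^{-3}.$$

For example, this holds for $D$ independent copies of any positive, non-uniform distribution on a finite alphabet. We first show that equilibrium analysis cannot describe learned-prior training on such data.

**Proposition 2.** *Let Assumption 1 hold, fix $a,\gamma>0$, and let $\alpha=a/D$. For large $D$, every minimizer of $KL(p\|r)+\gamma H(r)$ violates $r^{1+\alpha}\le p$. Moreover, the learned-prior game has no pure Nash equilibrium with finite payoffs, in either the unrestricted or the Gaussian model.*

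The generated distribution nevertheless has a simple description. The next theorem does not need Assumption 1.

**Theorem 3.** *Let the decoder follow (3) against a best-responding encoder. For all $T,y>0$,*

$$\frac1T\int_0^T TV(r_t,p^*)\,dt\ \le\ \sqrt{\frac{\alpha A}\kappa}+\frac Ay+\frac{p(\tau-y\le\ell\le\tau)}\kappa,\tag{7}$$

*where $A$ is defined as follows.*

*(i) With a learned prior,*

$$A=\frac1\gamma+\log\frac\gamma\kappa+\frac{KL(p^*\|r_0)}{\gamma T}.$$

*In this case $\limsup_{t\to\infty}TV(r_t,p^*)$ also obeys the bound, with $T=\infty$.*

*(ii) With a fixed prior $\pi$,*

$$A=\frac1\gamma+\frac1\kappa\Big(3+\frac1T\int_0^TKL(p\|r_t)\,dt\Big)+\frac{\mathbb E_{z\sim\pi}KL\big(p^*\|m_0(\cdot|z)\big)}{\gamma T}.$$

Under Assumption 1 with $\alpha=a/D$, the choice $y=A^{1/2}D^{1/4}$ makes (7) vanish whenever $A=o(\sqrt D)$. With a learned prior, training thus approaches the nucleus from every positive initialization. With a fixed prior, the only alternative in the long run is an average $KL(p\|r_t)$ of order at least $\sqrt D$.

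Our main result removes the best-response assumption.

**Theorem 4.** *Let Assumption 1 hold, fix $a,\gamma>0$, and let $\alpha=a/D$. Run the simultaneous flow (4)–(5) from any state with $r_0\ge e^{-KD}$ and $e^{-KD}\le g_0\le KD$. Suppose that $T\ge D^2$ and*

$$\log D\,\log T=o\big(\min\{\sqrt D,\ \eta/\sqrt D\}\big).\tag{8}$$

*Then, as $D\to\infty$, we have $\kappa\to e^{-ah}$ and*

$$\frac1T\int_0^TTV(r_t,p^*)\,dt\to0,\qquad \sum p\,\Big|\frac1T\int_0^Tg_t\,dt-(\ell-\tau)_+\Big|=o(\sqrt D).$$

For polynomial $T$, condition (8) reads $\eta\gg\sqrt D\log^2D$. The first limit averages the distance, so it says that $r_t$ itself is close to the nucleus at all but a vanishing fraction of times.

These results give a precise meaning to the sharp supports reported in [4], and they show what the sharpness costs. A fraction $1-e^{-ah}$ of the data is lost, and no fixed choice of $\gamma>0$ changes this fraction. The mean inference gap is at least a constant times $\sqrt D$, and it is largest on the most probable points.

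Entire modes can be lost. Take two equally likely labeled classes, each with independent coordinates as in the example above, with entropy rates $h_1<h_2$ and $e^{-ah_1}<1/2$. Then (6) gives $\tau=-h_1D+O(\sqrt D)$. By Theorem 3(i), the probability of generating the second class tends to zero.

The parameters do not settle. The direction of $b_x-\mu_x$ is constant in time, so $|\mu_x(T)-\mu_x(0)|\ge\gamma\int_0^T\sqrt{2g_t(x)}\,dt$. A persistent gap therefore spreads the prior steadily, which resembles the growth of prior variances observed in [2].

To see the role of the exponential, replace $\alpha^{-1}e^{\alpha W}$ in (1) by a convex, non-decreasing penalty $\phi(W)$. This replaces $e^{\alpha W}$ by $\phi'(W)$ in (5).

**Proposition 5.** *Consider a rest point of the resulting flow for $(r,g)$, with $\phi$ twice continuously differentiable near the values of $W$. Suppose two points share the same $p$, $r$ and $g>0$. The linearization has an invariant plane on which its determinant is positive and its trace is*

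$$\gamma-\frac pr-2g\Big(\eta+\frac pr+\gamma\Big)\frac{\phi''(W)}{\phi'(W)}.$$

Take $\gamma=1$ and $p/r\approx\kappa<1$, as on the nucleus. A hard margin has $\phi''=0$ away from its kink, so such a rest point is unstable at *every* learning rate. The exponential has $\phi''/\phi'=a/D$. For $g$ of order $\sqrt D$, the trace then changes sign at $\eta$ of order $\sqrt D$, which matches Theorem 4 up to logarithms.

## 5. Removing the Truncation

The truncation arises because the decoder's reward $W=\log r-g$ contains its own log-likelihood, although only $g$ carries the encoder's verdict. For a generated sample we know the latent $z$ that produced it, and this lets us cancel $\log r$. Define

$$L_d'=\mathbb E_pW+\gamma\,\mathbb E_{(x,z)\sim m}\Big[W(x)-\log\frac{m(x,z)}{q(z|x)}\Big].\tag{9}$$

Given $x$, the bracket has mean equal to minus the symmetrized KL divergence between the encoder and the posterior. This identity is used in [6] to diagnose inference. In the Gaussian model it gives $L_d'=\sum pW-2\gamma\sum rg$. The correction needs no additional network, and $L_q$ is unchanged.

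**Theorem 6.** *In the Gaussian model, the following hold for all $p>0$ and all $\alpha,\gamma,\eta>0$.*

*(i) Along simultaneous natural-gradient ascent of $L_q$ and $L_d'$, from any state with $r_0>0$, the quantity $\mathcal E=KL(p\|r)+(\gamma/\eta)\sum pg$ satisfies*

$$\mathcal E(t)\le e^{-\min\{1,4\gamma\}t}\,\mathcal E(0).$$

*(ii) Let $\mathcal C$ be a convex set of distributions. Suppose that the encoder best-responds to a positive $r\in\mathcal C$, and that $r$ maximizes $L_d'$ over $\mathcal C$ with $g$ held fixed. If $r'\in\mathcal C$ satisfies $r'\le p^{1/(1+\alpha)}$, then*

$$KL(p\|r)\le KL(p\|r'),\qquad \sum\big(r-p^{1/(1+\alpha)}\big)_+\le\sqrt{\alpha/(2\gamma)}.$$

Part (ii) shows that the adversarial term remains useful when the model cannot fit the data. The generator's likelihood is at least that of every available model that respects the cap. Provided one such model exists, the generator's own excess over the cap is $O(D^{-1/2})$ for $\alpha=a/D$.

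## 6. Conclusion

In high dimension, introspective training acts as a truncation of the data distribution, and the encoder gives up exact inference to enforce it. The exponential loss damps the resulting oscillations, and the correction (9) removes the truncation.

Our results concern population objectives and natural gradients, and do not cover neural networks trained with Adam. The fixed-prior guarantee is conditional on the likelihood. Theorem 4 covers the horizons allowed by (8), and for $\eta\ll\sqrt D$ we have only the local criterion of Proposition 5. The corrected objective has not been tested experimentally.

## 7. Appendix: Theoretical Results

### 7.1 Notation and the basic inequality

Define

$$P=\frac p\kappa,\qquad \nu=\frac pr,\qquad s=\log\frac rP,\qquad V=W-\frac{\tau}{1+\alpha},\qquad \theta=\log\frac{re^{\alpha W}}p.$$

Let $g^*=(\ell-\tau)_+$ and $\bar V=\sum rV$. The definition of $\kappa$ gives

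$$\nu=\kappa e^{-s},\qquad\theta=s+\alpha V,\qquad V=\ell-\tau+s-g,\qquad Pe^\theta=re^{\alpha V}\le r/\kappa.\tag{10}$$

Equations (4) and (5) become

$$\dot s=\nu-1+\gamma(V-\bar V),\qquad \tfrac{d}{dt}\log g=2\big[\eta(e^\theta-1)-\nu-\gamma\big].\tag{11}$$

Progress is measured by a sum of three non-negative terms,

$$J=\sum rV(e^{\alpha V}-1)+\sum Pe^\theta(\tau-\ell)_++\sum(P-p^*)g.$$

**Lemma 7.** *For every distribution $r>0$ and every $g\ge0$,*

$$\sum(r-p^*)W+\sum P(g-g^*)(e^\theta-1)\le-J+\sum p^*\log\frac\nu\kappa+1+\frac{\max_x\theta_+}\kappa,\tag{12}$$

$$\sum|r-Pe^\theta|\le\sqrt{\alpha J/\kappa}.\tag{13}$$

*Proof.* By (10), $g-g^*=s-V-(\tau-\ell)_+$. We also have $p^*(\tau-\ell)_+=0$ and $(P-p^*)g^*=0$ pointwise. Hence

$$\sum P(g-g^*)e^\theta=\sum Pe^\theta s-\sum rVe^{\alpha V}-\sum Pe^\theta(\tau-\ell)_+,$$

$$\sum P(g-g^*)=\sum p^*(s-V)+\sum(P-p^*)g.$$

Since $\sum(r-p^*)W=\sum(r-p^*)V$, the left side of (12) equals $-J-\sum p^*s+\sum Pe^\theta s$. Now $-s=\log(\nu/\kappa)$, and

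$$\sum Pe^\theta s=\sum Pe^\theta\theta-\sum r\,\alpha Ve^{\alpha V}\le\kappa^{-1}\max_x\theta_++1.$$

This proves (12).

For (13), apply $(e^u-1)^2\le\max\{1,e^u\}\,u(e^u-1)$ with $u=\alpha V$. Then use $e^{\alpha V}\le1/\kappa$ and the Cauchy–Schwarz inequality. ∎

We also record a consequence of Assumption 1 for $\alpha=a/D$. At $t=-H(p)+u\sqrt D$, the probability $p(\ell\ge t)$ tends to a Gaussian tail, which is continuous and strictly decreasing in $u$. Meanwhile $e^{\alpha t/(1+\alpha)}\to e^{-ah}\in(0,1)$. By (6), $(\tau+H(p))/\sqrt D$ converges and $\kappa\to e^{-ah}$. In particular, $(\ell(X)-\tau)/\sqrt D$ has a non-degenerate Gaussian limit.

### 7.2 Proof of Proposition 2

At an equilibrium with finite payoffs, $r>0$. Also $g=0$, since otherwise the decoder gains by keeping $r$ and replacing its posterior by $q$. Optimality of the encoder then gives $r^{1+\alpha}\le p$, and optimality in $r$ gives

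$$\nu=1+\gamma(\bar W-W),\qquad W=\log r.$$

Every minimizer of $KL(p\|r)+\gamma H(r)$ satisfies the same equation. It therefore suffices to show that this equation is incompatible with $r^{1+\alpha}\le p$.

That inequality implies $\nu\ge p^{\alpha/(1+\alpha)}\ge e^{-aK}$. Since $\sum r\nu=1$, the set $\{\nu\le2\}$ has $r$-mass at least $1/2$, and hence $p$-mass at least $e^{-aK}/2$. On this set,

$$\ell=\bar W+(1-\nu)/\gamma+\log\nu=\bar W+O(1).$$

For large $D$ this contradicts the Gaussian limit in Assumption 1. ∎

### 7.3 Proof of Theorem 3

Equation (2) says that $\theta\le0$ and $g\theta=0$. Thus $(g-g^*)(e^\theta-1)\ge0$, and (12) gives

$$\sum(r-p^*)W\le-J+\sum p^*\log(\nu/\kappa)+1.\tag{14}$$

Next, $TV(r,p^*)\le\sum|r-Pe^\theta|+\sum(Pe^\theta-p^*)_+$. Split the last sum at $\ell=\tau$ and $\ell=\tau-y$, and use (13) and $\theta\le0$. This gives

$$TV(r,p^*)\le\sqrt{\alpha J/\kappa}+J/y+P(\tau-y\le\ell\le\tau).\tag{15}$$

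By concavity, it suffices to show that the time average of $J$ is at most $A$.

*(i)* By (4),

$$\frac1\gamma\frac d{dt}KL(p^*\|r)=\frac1\gamma\Big(1-\sum p^*\nu\Big)+\sum(r-p^*)W.\tag{16}$$

We have $\log(\nu/\kappa)-\nu/\gamma\le\log(\gamma/\kappa)-1$. By (14), the right side of (16) is therefore at most $-J+1/\gamma+\log(\gamma/\kappa)$. Integrating proves (7).

For the last assertion, (2) and (4) form a locally Lipschitz autonomous system. Its trajectories stay in a compact part of the open simplex, because $\dot r(x)>0$ when $r(x)$ is small. The function

$$\Psi(r)=\sum p\log r+\gamma\sum_x\int_{p(x)}^{r(x)}\min\Big\{\log u,\frac1\alpha\log\frac{p(x)}u\Big\}du$$

satisfies $\dot\Psi=\sum\dot r^2/r$. By LaSalle's principle, every limit point is a rest point. At a rest point (16) vanishes, so $J\le1/\gamma+\log(\gamma/\kappa)$, and (15) applies.

*(ii)* Let $\mathcal K=\mathbb E_{z\sim\pi}KL(p^*\|m(\cdot|z))$. Since $F\ge\gamma W$, the fixed-prior flow gives

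$$\dot{\mathcal K}\le\mathbb E_mF-\gamma\sum p^*W=1+\gamma+\gamma\sum(r-p^*)W.$$

Moreover,

$$\sum p^*\log\nu\le\kappa^{-1}\sum p(\log\nu)_+\le\kappa^{-1}\big(KL(p\|r)+1\big).$$

Combining these with (14) and $2+\log(1/\kappa)\le2/\kappa$ yields

$$\dot{\mathcal K}/\gamma\le-J+1/\gamma+\big(3+KL(p\|r)\big)/\kappa.$$

Integrating completes the proof. ∎

### 7.4 Proof of Theorem 4

Write $\Lambda=\log T$, and let $\langle\cdot\rangle$ denote the time average over $[2,T]$. Constants $C$ depend only on $a,\gamma,K,h,\sigma$, and $D$ is large. By (8), $\Lambda=o(\sqrt D)$ and $\eta\gg\sqrt D\log^2D$.

**Step 1: crude bounds.** We have $\theta=(1+\alpha)\log r-\alpha g-\ell\le KD-\alpha g$, and $g$ increases only when $\theta>0$. Hence $g\le CD^2$ at all times. It follows that averaging over $[2,T]$ in place of $[0,T]$ does not affect either conclusion.

Since $\bar W\le0$,

$$\dot s\ge\nu-1+\gamma(\ell-\log\nu-g)\ge\nu/2-CD^2.$$

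Thus $\frac d{dt}(1/\nu)\ge\frac12-CD^2/\nu$. The solution therefore exists for all time, and for $t\ge1$,

$$\nu\le CD^2,\qquad-C\log D\le s\le CD,\qquad|\dot s|\le CD^2.\tag{17}$$

Integrating the lower bound on $\dot s$, with $s(t)-s(0)\le KD$, gives $\int_0^t\nu\le CD^2(1+t)$. Integrating the second equation of (11) then gives

$$\int_0^Te^\theta\,dt\le CD^2T,\qquad\log g(2)\ge-C(\eta+D^2).\tag{18}$$

For $t\ge1$ and a suitable constant $C_0$, the inequality $e^\theta\ge C_0D^2$ implies $\dot g\ge0$. In that case $\dot\theta=(1+\alpha)\dot s-\alpha\dot g\le CD^2$. So $\max\{e^\theta,C_0D^2\}$ has derivative at most $CD^2e^\theta$ almost everywhere. By (18), $e^\theta\le CD^2T$ at some time in $[1,2]$. Integrating from that time gives $e^\theta\le CD^4T$, and so

$$\theta\le C\Lambda\quad\text{on }[2,T].\tag{19}$$

**Step 2: a Lyapunov estimate.** Choose $G=C\sqrt{D\log D}$ with $p(\ell>\tau+G)\le D^{-3}$, and let $g^\circ=\min\{g^*,G\}$. Define

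$$\mathcal L=\frac1\gamma KL(p^*\|r)+\frac1{2\eta}\sum P\,(g-g^\circ\log g).$$

By (11) and (16),

$$\dot{\mathcal L}=\frac{1-\sum p^*\nu}\gamma+\sum(r-p^*)W+\sum P(g-g^\circ)(e^\theta-1)-\frac1\eta\sum P(g-g^\circ)(\nu+\gamma).$$

The last term, with its sign, is at most $(G/\eta)\sum p^*(\nu+\gamma)$, and $G/\eta\to0$. Replacing $g^\circ$ by $g^*$ in the third term costs at most $KD\sum_{\ell>\tau+G}Pe^\theta$. Now apply (12), (19), and $\log(\nu/\kappa)\le\nu/(4\gamma)+C$:

$$\dot{\mathcal L}\le-J-\frac1{2\gamma}\sum p^*\nu+C\Lambda+KD\sum_{\ell>\tau+G}Pe^\theta.$$

By (18), the final term has average $O(1)$. Step 1 gives $\mathcal L(2)\le CD^2$ and $\mathcal L(T)\ge-C\log D$. Since $T\ge D^2$, we obtain

$$\langle J\rangle+\sum p^*\langle\nu\rangle\le C\Lambda.\tag{20}$$

**Step 3: the inference gap.** Average the first equation of (11), using (10) and (17). Uniformly in $x$,

$$\langle g\rangle-(\ell-\tau)+\langle\bar V\rangle=\langle s\rangle+\langle\nu\rangle/\gamma+O(1).\tag{21}$$

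We have $\sum p^*s_+\le\sum Pe^s=1$ and $s\ge-C\log D$. Together with (20), this gives

$$\sum p^*\big|\langle g\rangle-(\ell-\tau)+\langle\bar V\rangle\big|\le C\Lambda.\tag{22}$$

Fix $\varepsilon>0$. The bands $\{0<\ell-\tau\le\varepsilon\sqrt D\}$ and $\{0<\tau-\ell\le\varepsilon\sqrt D\}$ both have mass bounded away from zero. On the first band, (22) and $g\ge0$ give $\langle\bar V\rangle\le\varepsilon\sqrt D+O_\varepsilon(\Lambda)$.

On the second band, (21) gives $\langle g\rangle\ge-\varepsilon\sqrt D-\langle\bar V\rangle-C\log D$. The sum of $P\langle g\rangle$ over this band is at most $\langle J\rangle$, so $\langle\bar V\rangle\ge-\varepsilon\sqrt D-O_\varepsilon(\Lambda)$.

Hence $\langle\bar V\rangle=o(\sqrt D)$. Split $P$ as $p^*+(P-p^*)$, and use (22) on the first part and (20) on the second. We get

$$\sum P\,|\langle g\rangle-g^*|=o(\sqrt D),\tag{23}$$

which is the claim about the gap.

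**Step 4: the averaged distribution.** Let $y=\Lambda^{1/2}D^{1/4}$ and $\Gamma=\{\ell\ge\tau-y\}$, so that $\Lambda\ll y\ll\sqrt D$. By (17), (21) and (23), $\sum_\Gamma P\langle\nu\rangle=o(\sqrt D)$. Averaging the second equation of (11) and using (18) gives

$$\langle e^\theta\rangle\le1+\langle\nu\rangle/\eta+o(1)$$

uniformly in $x$. Thus $\sum_\Gamma P(\langle e^\theta\rangle-1)_+\to0$.

The Gaussian limit gives $\sum_\Gamma(P-p^*)\to0$. Outside $\Gamma$, the sum of $P\langle e^\theta\rangle$ is at most $\langle J\rangle/y\to0$. Finally, (13) and (20) give $\sum|\langle r\rangle-P\langle e^\theta\rangle|\to0$. Together these four limits show

$$TV(\langle r\rangle,p^*)\to0.\tag{24}$$

It remains to exclude oscillations around this average. We will show that a more probable point cannot stay under-generated relative to a less probable one, unless its gap is very large.

**Step 5: very large gaps are rare.** Fix small $\delta,\varepsilon>0$, and define

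$$S_{\rm lo}=\{0<\ell-\tau\le\delta\sqrt D\},\qquad S_{\rm hi}=\{(\delta+\varepsilon)\sqrt D\le\ell-\tau\le G\},\qquad R=P(S_{\rm lo}).$$

Then $R\to c_\delta\in(0,C\delta]$ and $p^*(S_{\rm hi})\ge1-R-C\varepsilon$.

If $x\in S_{\rm hi}$ and $s\le-\varepsilon/2$, then $V\le G$. Since $\alpha G\to0$, we get $\theta\le-\varepsilon/4$, and therefore

$$\dot g\le-\eta\varepsilon g/4.\tag{25}$$

Set $G_1=\eta\varepsilon^2/(4\gamma)$, which exceeds $2G$. Set $t_0=C_1\log D/(\varepsilon\sqrt D)$, with $C_1$ a large constant. For $t\in[3,T]$, call $x\in S_{\rm hi}$ *bad at $t$* if $s\le-\varepsilon$ and $g\ge G_1$ at some time $t'\in[t-t_0,t]$.

Such a point cannot have $s\le-\varepsilon/2$ throughout $[t'-t_0,t']$, since (25) would give $g(t')\le CD^2e^{-\eta\varepsilon t_0/4}<G_1$. Consider the last time in that interval with $s=-\varepsilon/2$. From then until $s$ first reaches $-\varepsilon$, we have $r\ge P/2$. By (25) we also have $g\ge G_1$ there, so $V\le-G_1/2$. Since $-\dot s\le1+\gamma|V|+\gamma|\bar V|$, every bad point satisfies

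$$\frac{\varepsilon P}4\le\int_{t-2t_0}^t r\,\big(1+\gamma|V|+\gamma|\bar V|\big)\,\mathbf 1\{|V|\ge G_1/2\}\,dt''.\tag{26}$$

For any $u$, conditioning on $|V|\ge u$ can only increase the mean of $|V|$, so $|\bar V|\,r(|V|\ge u)\le\sum r|V|\mathbf 1\{|V|\ge u\}$. Also, when $|V|\ge G_1/2$,

$$|V|\le\frac{V(e^{\alpha V}-1)}{1-e^{-\alpha G_1/2}}\le\Big(1+\frac2{\alpha G_1}\Big)V(e^{\alpha V}-1).$$

Sum (26) over the bad points and average over $t$. By (20), the average $p^*$-mass of bad points is

$$O_\varepsilon\Big(\frac{\Lambda\log D}{\sqrt D}\Big(1+\frac D\eta\Big)\Big),$$

which vanishes by (8). So at all but a vanishing fraction of times, the bad mass is at most $\varepsilon$.

**Step 6: comparison of the two bands.** Fix such a time $t$, and let $S'\subseteq S_{\rm hi}$ consist of the points that are not bad at $t$. On $[t-t_0,t]$, define the Lipschitz functions

$$\lambda=\log\frac{r(S_{\rm lo})}R,\qquad \tilde s_x=s_x-\varepsilon\min\Big\{\frac{g_x}{G_1},1\Big\},\qquad\Delta=\lambda-\min\Big\{-2\varepsilon,\ \min_{x\in S'}\tilde s_x\Big\}.$$

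Suppose first that $\tilde s_x\ge-2\varepsilon$ for all $x\in S'$. Then $r(S')\ge e^{-2\varepsilon}p^*(S')\ge1-R-C\varepsilon$, so $r(S_{\rm lo})\le R+C\varepsilon$. Hence $\Delta\le\varepsilon'$, where $\varepsilon'=C_2\varepsilon/R$ for a constant $C_2\ge2$.

Consequently, whenever $\Delta>\varepsilon'$, the minimum is attained only at points with $\tilde s_x<-2\varepsilon$. Any such minimizer has $s_x<-\varepsilon$, and hence $g_x<G_1$. It also has $\lambda-s_x\ge\Delta-\varepsilon>0$. By (25), $-\varepsilon\dot g_x/G_1\ge\gamma g_x$, which cancels the gap term in $\dot s_x$. Therefore

$$\dot{\tilde s}_x\ge\kappa e^{-s_x}-1+\gamma\big((\delta+\varepsilon)\sqrt D-C\log D-\bar V\big).$$

On $S_{\rm lo}$ we have $V\le\delta\sqrt D+C\Lambda$. Indeed, if $V>0$ then $s\le\theta\le C\Lambda$ by (19), and (10) applies. Summing (4) over $S_{\rm lo}$, with $p(S_{\rm lo})=\kappa R$, gives

$$\dot\lambda\le\kappa e^{-\lambda}-1+\gamma\big(\delta\sqrt D+C\Lambda-\bar V\big).$$

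Subtracting the two inequalities shows that $\dot\Delta\le-\gamma\varepsilon\sqrt D/2$ almost everywhere on $\{\Delta>\varepsilon'\}$. By (17), $\Delta(t-t_0)\le C\log D$. For $C_1$ large enough, it follows that $\Delta(t)\le\varepsilon'$.

Thus, at time $t$, we have $\lambda-\varepsilon'\le\min\{0,s_x\}$ for all $x\in S'$. Hence

$$TV(r_t,p^*)=\sum(p^*-r_t)_+\le R+C\varepsilon+1-e^{-\varepsilon'}\,\frac{r_t(S_{\rm lo})}R.$$

The exceptional times contribute $o(1)$ to the average of either side, and $\langle r(S_{\rm lo})\rangle=R+o(1)$ by (24). We conclude that

$$\limsup_{D\to\infty}\,\langle TV(r,p^*)\rangle\le c_\delta+C\varepsilon+C_2\varepsilon/c_\delta.$$

Let $\varepsilon\to0$ and then $\delta\to0$. ∎

### 7.5 Proof of Proposition 5

Perturb $(s,g)$ at the two points by opposite amounts. To first order, this changes neither $\sum r$ nor $\bar W$, so these perturbations form an invariant plane. The gap obeys $\dot g=2g[\eta(\phi'(W)/\nu-1)-\nu-\gamma]$, and the bracket vanishes at the rest point. The linearization on the plane is therefore

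$$\begin{pmatrix}\gamma-\nu&-\gamma\\[2pt] 2g\,[\eta(\phi'+\phi'')/\nu+\nu]&-2g\eta\phi''/\nu\end{pmatrix}.$$

Its determinant is $2g(\eta\phi''+\gamma\eta\phi'/\nu+\gamma\nu)>0$. Substituting $\eta\phi'/\nu=\eta+\nu+\gamma$ in its trace gives the stated formula. ∎

### 7.6 Proof of Theorem 6

*(i)* Computing the natural gradients as in Section 4 gives

$$\dot r=p-r-2\gamma r\Big(g-\sum rg\Big),\qquad\dot g=2g\big[\eta(e^\theta-1)-\nu-2\gamma\big].$$

Hence

$$\dot{\mathcal E}=-\Big(\sum p\nu-1\Big)-2\gamma\sum rg\,(1-e^{\alpha W})-\frac{2\gamma}\eta\sum pg\,(\nu+2\gamma).$$

We have $\sum p\nu-1\ge KL(p\|r)$ and $W\le0$. Therefore $\dot{\mathcal E}\le-\min\{1,4\gamma\}\,\mathcal E$. This bound also keeps $r$ away from zero and $g$ bounded, so the flow exists for all time.

*(ii)* Let $c=p^{1/(1+\alpha)}$. By (2), $g=\frac{1+\alpha}\alpha(\log(r/c))_+$. First-order optimality of $r$, followed by $\log u\le u-1$, gives

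$$2\gamma\sum(r-r')g\ \le\ 1-\sum p\,\frac{r'}r\ \le\ \min\big\{1,\ KL(p\|r')-KL(p\|r)\big\}.$$

Since $r'\le c$ and $\log(r/c)\ge(r-c)/r$, the Cauchy–Schwarz inequality gives

$$\sum(r-r')g\ \ge\ \frac1\alpha\sum\frac{(r-c)_+^2}r\ \ge\ \frac1\alpha\Big(\sum(r-c)_+\Big)^2.$$

Both claims follow from these two displays. ∎
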